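\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{The optimal factor in the Bakry--\'Emery gradient estimate for
labelled Dyson Brownian motion with $0<\beta<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suzuki and Tashiro showed that the Bakry--\'Emery gradient estimate fails for
the heat semigroup $T_t$ of $(\R^n,\prod_{i<j}|x_i-x_j|^\beta)$ when
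$0<\beta<1$. We determine what replaces it. For every $n\ge2$ and $0<\beta<1$,
\begin{itemize}
\item off the collision set, the best factor in
$|\nabla T_tf|^2\le\Theta_t^2\,T_t|\nabla f|^2$ is given, up to constants
depending on $n$ and $\beta$, by a formula in the distances between particles,
with one exponent $\alpha_k\asymp1/k$ for each $k$-fold collision;
\item $\|\nabla T_tf\|_p\le C\|\nabla f\|_p$ holds on $C_c^\infty(\R^n)$
exactly for those $p\ge1$ with $p<1+1/\beta$ and $p\neq1+\beta$.
\end{itemize}
We also find the range of boundedness of the Riesz transform, and show that the
optimal H\"older exponent of the heat flow has order $1/n$ for fixed $\beta$.
\end{abstract}

\section{Introduction}

By the work of Bakry and \'Emery \cite{BE}, a lower bound $K$ on the Ricci
tensor of a complete manifold with a smooth positive weight can be read off
from its heat semigroup, through the estimate
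\begin{equation}\tag*{$\BE(K,\infty)$}
|\nabla T_tf|^2\le e^{-2Kt}\,T_t|\nabla f|^2 .
\end{equation}
Suzuki and Tashiro \cite{ST} examined this for the \emph{Dyson space}
$(\R^n,\mu)$, where
\[
d\mu=w\,dx,\qquad w(x)=\prod_{i<j}|x_{ij}|^\beta,\qquad x_{ij}:=x_i-x_j .
\]
Let $\Scal$ be the union of the \emph{walls} $\{x_i=x_j\}$ and let
$\Rcal=\R^n\setminus\Scal$. The components of $\Rcal$ are called
\emph{chambers}. The weighted Ricci tensor is non-negative on $\Rcal$ for all
$\beta>0$. Nevertheless, by \cite[Thm.~1.1]{ST}, $\BE(0,\infty)$ and its
dimensional version hold for $\beta\ge1$, whereas $\BE(K,\infty)$ fails for
every $K$ when $0<\beta<1$.

In this paper we replace the negative statement by a two-sided estimate.
\emph{Throughout, $n\ge2$ and $0<\beta<1$.} Let $H^{1,2}$ be the closure of
$C_c^\infty(\R^n)$ in the weighted Sobolev norm, let
$L=\Delta+\nabla\log w\cdot\nabla$ be the generator of the form
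$\int|\nabla f|^2d\mu$ on $H^{1,2}$, and let $T_t=e^{tL}$. This is the
semigroup of \cite{ST}. Let $s_{ij}$ be the map exchanging $x_i$ and $x_j$, and
let $\gamma_k$ be the probability measure on $\R^k$ with density proportional
to $e^{-|x|^2/2}\prod_{i<j}|x_{ij}|^\beta$. We define the \emph{collision
exponents} by $\alpha_1=1$ and, for $k\ge2$,
\[
\alpha_k=\inf\left\{\frac{\int|\nabla f|^2d\gamma_k}{\int f^2d\gamma_k}\ :\
0\ne f\in C_c^\infty(\R^k),\ f\circ s_{12}=-f\right\}.
\]
For $x\in\Rcal$, let $0=r_{i,1}<r_{i,2}\le\dots\le r_{i,n}$ be the numbers
$|x_{ij}|$, $1\le j\le n$, in increasing order, and set
\[
\Theta_t(x)=\max_{1\le i\le n}\ \prod_{k=2}^n
\Big(1\vee\frac{\sqrt t}{r_{i,k}}\Big)^{\alpha_{k-1}-\alpha_k}.
\]

\begin{theorem}\label{t:main}
Let $1+\beta<q<\infty$. There is $C=C(n,\beta,q)$ such that, for every $t>0$
and $x\in\Rcal$,
\begin{itemize}
\item[(i)] $|\nabla T_tf|(x)\le C\,\Theta_t(x)\,
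\big(T_t|\nabla f|^q(x)\big)^{1/q}$ for all $f\in H^{1,2}$;
\item[(ii)] $|\nabla T_tf|(x)\ge C^{-1}\Theta_t(x)$ for some
$f\in C_c^\infty(\R^n)$ with $|\nabla f|\le1$.
\end{itemize}
For $1\le q\le1+\beta$, statement {\rm(i)} fails with any finite function in
place of $C\Theta_t$.
\end{theorem}

In particular,
$\sup_f|\nabla T_tf|^2(x)/T_t|\nabla f|^2(x)\asymp\Theta_t(x)^2$.
The exponents are described as follows.

\begin{theorem}\label{t:exp}
For every $k\ge2$,
\[
\max\Big\{1-\frac{k\beta}2,\ \frac{(1-\beta)^2}{600(2+k\beta)}\Big\}
\le\alpha_k\le\frac2{2+k\beta}.
\]
Moreover, $\alpha_2=1-\beta$ and
$\alpha_3=\frac3\pi\arccos\big(\frac12\cos\frac{\pi\beta}2\big)-\frac{3\beta}2$.
\end{theorem}

Thus $\Theta_t$ is unbounded, and Theorem~\ref{t:main}(ii) contains the failure
of $\BE(K,\infty)$. After integration, the estimate survives in a range that we
can identify exactly.

\begin{theorem}\label{t:Lp}
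Let $t>0$.
\begin{itemize}
\item[(i)] Let $1\le p\le\infty$. There is $C$ with
$\|\nabla T_tf\|_{L^p(\mu)}\le C\|\nabla f\|_{L^p(\mu)}$ for all
$f\in C_c^\infty(\R^n)$ if and only if $p<1+1/\beta$ and $p\ne1+\beta$.
The constant can be chosen independent of $t$.
\item[(ii)] Let $1<p<\infty$. The Riesz transform $\nabla(-L)^{-1/2}$ is
bounded on $L^p(\mu)$ if and only if $p<1+1/\beta$.
\item[(iii)] For bounded $f$, the function $T_tf$ is H\"older continuous with
exponent $\alpha_*=\min_{k\le n}\alpha_k$. For some $f\in C_c^\infty(\R^n)$, it
is not locally H\"older continuous with any larger exponent.
\end{itemize}
\end{theorem}

\paragraph{Idea of the proof.}
Apart from boundedly many dyadic scales, the particles form well separated
clusters, and the space looks like a product of smaller Dyson spaces. The part
of a solution that is symmetric within the clusters is Lipschitz at such
scales, because the weight is log-concave on each chamber. The rest is
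controlled by the odd functions $u-u\circ s_{ij}$. These decay like
$r^{\alpha_k}$ while $i$ and $j$ lie in a cluster of $k$ particles. Multiplying
the rates gives $\Theta_t$. A harmonic function that is positive on
$\{x_i>x_j\}$ attains all the rates at once, which gives the lower bound. The
inequality $\alpha_k\ge1-k\beta/2$ comes from an explicit supersolution. It
shows that multiple collisions, although they lower the H\"older exponent, do
not lower the critical value of $p$.

\paragraph{Relation to gradient estimates without curvature.}
On doubling spaces, Bakry--\'Emery estimates with a \emph{constant} factor are
characterised by Coulhon, Jiang, Koskela and Sikora \cite{CJKS} (with $T_{ct}$
on the right, under a Poincar\'e inequality) and by Baudoin and Yang \cite{BY}
(with $T_t$). By Theorem~\ref{t:main}(ii), no such estimate holds here. We take
from \cite{CJKS} the device of treating the heat kernel as a solution of a
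Poisson equation. The Poincar\'e inequality on the Dyson space was left
undecided in \cite[Rem.~3.2]{ST}, and we prove it in Proposition~\ref{p:PI}.
It is not covered by the theory of $A_2$ weights \cite{FKS}, since $1/w$ is not
locally integrable for $\beta\ge2/n$. See \cite{TTV} for Sobolev inequalities
and local boundedness for powers of general harmonic functions as weights.

\paragraph{Comparison with a single wall.}
Hassell and Sikora \cite{HS} determined the range of the Riesz transform in
one-dimensional models with weight $|r|^{d-1}$. He \cite{He1} studied the
reverse inequality in such models, where Hardy's inequality and exceptional
exponents also appear. In \cite{He2} he obtained sharp results for Grushin-type
operators with one singular hyperplane, by separating even and odd parts. The
new difficulty here is that the walls intersect. For fixed $\beta$,
Theorems~\ref{t:exp} and~\ref{t:Lp} give $\alpha_*\asymp1/n$, whereas one wall
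would suggest the exponent $1-\beta$.

\paragraph{The particle system viewpoint.}
The process associated with $T_t$ can cross the walls. The unlabelled process,
which lives in one chamber, satisfies $\BE(0,\infty)$ for all $\beta>0$
\cite{Suz}. The operator $L$ is conjugate to a Calogero Hamiltonian, and the
value of $\alpha_3$ is an instance of the three-particle angular problem solved
in \cite{FTF}; we include a short derivation. The integrals forming our
supersolution are known solutions of the Calogero equation, cf.~\cite{FV}.
To compare gaps we use a monotone coupling of the kind found in \cite{AH,Sar}.

\paragraph{Conventions.}
Constants $c,C>0$, and those implicit in $\asymp$, depend only on $n,\beta$ and
the exponents under consideration, unless indicated. Equations are understood
weakly. We write $f_B=\fint_Bf$ for the mean over a ball. Since $w$ is
homogeneous, it suffices to prove Theorems~\ref{t:main} and~\ref{t:Lp} for
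$t=1$.

\section{The Poincar\'e inequality holds}

\subsection{Clusters}
Let $P$ be a partition of $\{1,\dots,n\}$, with equivalence relation $\sim$.
Put $w_P=\prod_{i<j,\,i\sim j}|x_{ij}|^\beta$, and define $\mu_P$ and $L_P$
from $w_P$ as above. The weight $w_P$ is homogeneous, and it is invariant under
translations by $Z_P=\{z:z_i=z_j\text{ if }i\sim j\}$. A function is
\emph{$P$-symmetric} if it is invariant under all $s_{ij}$ with $i\sim j$.
Every ball of radius $r$ contains a ball of radius $cr$ at distance at least
$cr$ from $\Scal$. Hence
\begin{equation}\label{e:vol}
\mu_P(B(x,r))\asymp r^n\prod_{i<j,\,i\sim j}(r+|x_{ij}|)^\beta
\asymp r^n\sup_{B(x,r)}w_P ,
\end{equation}
and $\mu_P$ is doubling.

Let $\varrho$ be a positive multiple of $(w/w_P)^{1/2}$. Where inequivalent
coordinates are distinct, $\varrho$ is smooth and $P$-symmetric, and
\begin{equation}\label{e:gauge}
L_P(\varrho u)=\varrho Lu+Q\varrho u,\qquad
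Q(y)=-\beta\Big(1-\frac\beta2\Big)\sum_{i<j,\,i\not\sim j}y_{ij}^{-2}\le0 .
\end{equation}
Indeed, $L_P(\varrho u)=\varrho Lu+uL_P\varrho$ by the product rule. The
identity $L_P\varrho=Q\varrho$ follows from
$\Delta w_P^{1/2}=-\beta(1-\frac\beta2)w_P^{1/2}\sum_{i<j,\,i\sim j}y_{ij}^{-2}$
and the same formula for $w$.

Fix $x\in\R^n$. An interval $[r,R]\subset(0,\infty)$ is \emph{free} if no
$|x_{ij}|$ lies in $(r,R)$, and \emph{long} if $R\ge100nr$. Every such closed
interval is a union of at most $n^2$ consecutive free ones. To a long free
interval we associate the partition $P$ given by
$i\sim j\iff|x_{ij}|\le r$, the orthogonal projection $z$ of $x$ onto $Z_P$,
and the function $\varrho$ normalised by $\varrho(z)=1$. Then $|x-z|\le nr$, so
\[
B(x,r)\subset B(z,2nr)\subset B(x,3nr),\qquad B(z,R/4)\subset B(x,R/2).
\]
On the last ball, $|y_{ij}|\asymp|x_{ij}|\ge R$ for $i\not\sim j$. Therefore
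\begin{equation}\label{e:rho}
\varrho\asymp1,\qquad|\nabla\varrho|\le C/R,\qquad|Q|\le C/R^2
\qquad\text{on }B(z,R/4).
\end{equation}

\begin{proposition}\label{p:PI}
Let $q>1+\beta$. For every partition $P$, ball $B$ of radius $r$ and
$f\in C^\infty(\R^n)$,
\[
\int_B|f-f_B|^qd\mu_P\le Cr^q\int_B|\nabla f|^qd\mu_P .
\]
\end{proposition}

\begin{proof}
First let $B=B(0,1)$. Its intersection with a chamber is convex and $w_P$ is
log-concave there. So this set has a positive Cheeger constant \cite{Bob}, and
it supports an $L^q$-Poincar\'e inequality. For two adjacent chambers, take a
small ball in $B$ centred at a generic point of their common face. On it $w_P$
is comparable to $1$ or to some $|x_{ij}|^\beta$. These are $A_q$ weights, as
$\beta<q-1$, so the small ball supports the inequality too \cite{FKS}. The
inequality passes to the union of two sets that overlap in positive measure,
and hence to $B$. By translation and scaling, it holds for all balls centred on
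$Z_P$.

Now let $B=B(x,r)$. There is $r'\in[r,Cr]$ such that $[r',100nr']$ is free. Let
$P'$ and $z$ be associated with this interval, and let $P''$ be the common
refinement of $P$ and $P'$. On $B(z,2nr')\supset B$, the weight $w_P$ is
comparable to a multiple of $w_{P''}$, and $z\in Z_{P''}$. This proves the
inequality with $CB$ on the right. The dilation can be removed because $\mu_P$
is doubling and $\R^n$ is geodesic \cite[\S9]{HK}.
\end{proof}

\subsection{Heat kernel bounds}
The intrinsic distance of our forms is Euclidean, because a continuous function
that is $1$-Lipschitz on each chamber is $1$-Lipschitz. Doubling and
Proposition~\ref{p:PI} with $q=2$ have the following standard consequences
\cite{HKM,HK,Stu}.
\begin{itemize}
\item The local Rellich theorem and the scale-invariant elliptic and parabolic
Harnack inequalities hold for each $L_P$.
\item Let $B$ have radius $r$, and let $L_Pu=Vu+g$ in $2B$ with $r^2|V|\le C$.
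The estimates of Moser and Caccioppoli give, for some $\delta>0$,
\begin{equation}\label{e:M}
\sup_B|u|+r^\delta|u|_{C^\delta(B)}+r\Big(\fint_B|\nabla u|^2d\mu_P\Big)^{\frac12}
\le C\Big(\fint_{2B}u^2d\mu_P\Big)^{\frac12}+Cr^2\sup_{2B}|g| ,
\end{equation}
where $|\cdot|_{C^\delta}$ is the H\"older seminorm. For harmonic $u$, the
$L^2$ mean on the right may be replaced by the $L^\eps$ mean, for any $\eps>0$.
\item $T_t1=1$, and $T_t$ has a continuous positive kernel $p_t$. It satisfies
$p_t(x,x)\ge c/\mu(B(x,\sqrt t))$ and, for every $\eps>0$,
\begin{equation}\label{e:U}
p_t(x,y)+t|\partial_tp_t(x,y)|\le
\frac{C_\eps}{\mu(B(x,\sqrt t))}\,e^{-\frac{|x-y|^2}{(4+\eps)t}} .
\end{equation}
\end{itemize}
To have the same time on both sides of Theorem~\ref{t:main}(i), we need a
matching lower bound. We use a variant of Nash's logarithmic argument.

\begin{lemma}\label{l:low}
For $0<\eps<1$, we have
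$p_t(x,y)\ge c_\eps\,\mu(B(x,\sqrt t))^{-1}e^{-\frac{|x-y|^2}{(4-\eps)t}}$.
\end{lemma}

\begin{proof}
Let $t=1$, $x\ne y$ and $\ell_s=\log p_s(x,\cdot)$. On $\Rcal$ this function is
smooth and $\partial_s\ell=L\ell+|\nabla\ell|^2$. Fix
$\eta_0\in C_c^\infty(B(0,1))$ with $\int\eta_0^2=1$. For a moving point
$\zeta_s$, put $\eta=\eta_0(\cdot-\zeta_s)$ and $I(s)=\int\ell_s\eta^2$; the
integrals here are with respect to Lebesgue measure. If $\zeta_s$ has velocity
$v$ and distance at least $2$ from $\Scal$, then
\[
I'=\int|\eta\nabla\ell|^2+\eta\nabla\ell\cdot
(\eta v+\eta\nabla\log w-2\nabla\eta)\ge-\tfrac14(|v|+C)^2 .
\]

Cut the segment $[x,y]$ into $J\le n^2$ pieces, each in a closed chamber.
Chambers are convex cones, so a translation of length at most $C$ moves each
piece to distance at least $2$ from $\Scal$. Let $\zeta_s$ run through the
translated pieces with speed $|x-y|/(1-\delta)$. Insert pauses of duration
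$\delta/(J+1)$ before, between and after the pieces, and apply the parabolic
Harnack inequality over each pause. After the first pause,
$I\ge-\log\mu(B(x,1))-C_\delta$. Each passage to a new piece lowers $I$ by at
most $C_\delta$. Finally, $\log p_1(x,y)$ is at least the value of $I$ at the
end of the last piece, minus $C_\delta$. Thus
\[
\log p_1(x,y)\ge-\log\mu(B(x,1))-\frac{|x-y|^2}{4(1-\delta)}-C|x-y|-C_\delta ,
\]
and it remains to take $\delta$ small.
\end{proof}

\section{The collision exponents}

\subsection{Homogeneous harmonic functions}
Fix $P$, let $N=n+\deg w_P$, and let $\sigma_P$ be the surface measure on the
unit sphere weighted by $w_P$. By the Rellich theorem, the weighted Dirichlet
form on the sphere has discrete spectrum. It commutes with $s_{ij}$ for
$i\sim j$. Let $\phi$ be an eigenfunction, with eigenvalue written as
$a(a+N-2)$, $a\ge0$. Then $|x|^a\phi(x/|x|)$ is $L_P$-harmonic on $\R^n$, since
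the origin has zero capacity.

Suppose that $L_Pv=g$ in a ball about $0$, and put
$\hat v(s)=\int v(s\theta)\phi(\theta)\,d\sigma_P$. Testing with radial
functions times $\phi$ gives
\begin{equation}\label{e:ode}
s^{1-N-a}\big(s^{N-1+2a}(s^{-a}\hat v)'\big)'=\int g(s\theta)\phi(\theta)\,d\sigma_P .
\end{equation}
If $g=0$, then $v$ is bounded near $0$, so $\hat v$ is a multiple of $s^a$.
Hence a harmonic function in such a ball is a sum of homogeneous harmonic
functions of distinct degrees. These are orthogonal on each sphere, and they
inherit any parity under $s_{ij}$, $i\sim j$.

Let $\gamma_P$ be the probability measure proportional to $e^{-|x|^2/2}\mu_P$.
If $v$ is harmonic and homogeneous of degree $a>0$, then testing with
$e^{-|x|^2/2}$ and with $ve^{-|x|^2/2}$ gives
\begin{equation}\label{e:ray}
\int v\,d\gamma_P=0,\qquad\int|\nabla v|^2d\gamma_P=a\int v^2d\gamma_P .
\end{equation}

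\begin{lemma}\label{l:hom}\
\begin{itemize}
\item[(a)] For $k\ge2$, we have $\alpha_k>0$, and the $k$-particle Dyson space
carries a harmonic function $h^{(k)}$ that is homogeneous of degree $\alpha_k$,
odd under $s_{12}$ and positive on $\{x_1>x_2\}$.
\item[(b)] Let $v$ be non-constant, $L_P$-harmonic and homogeneous of degree
$a$. If $v$ is $P$-symmetric, then $a\ge1$. If $v$ is odd under $s_{ij}$, where
$i,j$ lie in a block of size $k$, then $a\ge\alpha_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(b) Use \eqref{e:ray}. In the symmetric case, apply the Brascamp--Lieb
inequality $\Var v\le\E|\nabla v|^2$ \cite{BL} on a component of $\{w_P>0\}$,
where $\gamma_P$ has a log-concave density with respect to the standard
Gaussian. In the odd case, apply the definition of $\alpha_k$ in the variables
of the block.

(a) Take $n=k$ and $w_P=w$. Let $a(a+N-2)$ be the least eigenvalue among
functions odd under $s_{12}$. By Proposition~\ref{p:PI}, $a>0$. If $\phi$ is a
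minimiser, then so is $\sgn(x_{12})|\phi|$. Its harmonic extension $h^{(k)}$ is
positive on $\{x_1>x_2\}$ by Harnack's inequality, and $a\ge\alpha_k$ by (b).
For odd $f\in C_c^\infty$, the eigenvalue bound on spheres and a radial
integration by parts give
\[
\int(|\nabla f|^2-af^2)\,d\gamma_k\ge
\int\Big(\partial_rf-\frac{af}{|x|}\Big)^2d\gamma_k\ge0 .
\]
Hence $a=\alpha_k$.
\end{proof}

\subsection{The proof of Theorem \ref{t:exp}}

\begin{proof}
{\it Step 1. The upper bound.}
The measure $\gamma_k$ is the product of a Gaussian in the direction
$(1,\dots,1)$ and a measure on the orthogonal hyperplane. By homogeneity, the
second moment of the latter is $k-1+\beta\binom k2$. As $\sum_{i<j}x_{ij}^2$ is
$k$ times the squared norm of the projection onto this hyperplane,
\begin{equation}\label{e:mom}
\int x_{12}^2\,d\gamma_k=2+k\beta .
\end{equation}
The test function $x_{12}$ gives $\alpha_k\le2/(2+k\beta)$.

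\medskip
{\it Step 2. Show $\alpha_k\ge1-k\beta/2$.}
Put $\kappa=\beta/2$. Let $\Omega$ be the set of points of
$\{x_1>x_2\}\subset\R^k$ that lie on at most one wall. On $\Omega$ define
\[
\Psi(x)=\int_{x_2}^{x_1}\Phi(\tau,x)\,d\tau,\qquad
\Phi(\tau,x)=\prod_{j=1}^k|\tau-x_j|^{-\kappa}.
\]
This function is positive, continuous and homogeneous of degree $1-k\kappa$.

Differentiation gives $L_x\Phi=\partial_\tau^2\Phi$, where $L$ has parameter
$\beta=2\kappa$. For $\operatorname{Re}\kappa<-2$, it follows that the integral
of $\Phi$ between two consecutive particles is annihilated by $L$ in each
chamber. After rescaling the interval to $[0,1]$, this identity extends
analytically to $\operatorname{Re}\kappa<1$. Hence $L\Psi=0$ off the walls.

We next compute the flux at a wall in $\Omega$. Let the gap $g$ between the two
colliding particles tend to $0$, with their midpoint and all other particles
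fixed. Let $\varphi>0$ be the product of the other $k-2$ factors of $\Phi$ at
the midpoint. Apply $g^\beta\partial_g$ to the integrals between consecutive
particles. Measuring $\tau$ from a colliding particle in units of $g$, we find
the following limits, locally uniformly along the wall. The integral over the
gap gives $A_0\varphi$, the integral over either adjacent interval gives
$-A_1\varphi$, and all others give $0$. Here
\begin{align*}
A_0&=(1-2\kappa)\int_0^1s^{-\kappa}(1-s)^{-\kappa}ds
=\frac{\Gamma(1-\kappa)^2}{\Gamma(1-2\kappa)},\\
A_1&=\kappa\int_0^\infty s^{-\kappa}(1+s)^{-1-\kappa}ds
=\frac{\Gamma(1-\kappa)\Gamma(2\kappa)}{\Gamma(\kappa)} .
\end{align*}
By the reflection formula, $A_0=2A_1\cos\pi\kappa<2A_1$. Now add the limits of
$g^\beta\partial_g\Psi$ from the two sides of the wall. The sum is $0$,
$(A_0-2A_1)\varphi$ or $2(A_0-2A_1)\varphi$, according as the collision is
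outside $[x_2,x_1]$, at an endpoint, or in the interior. It is never positive.

Let $f$ be Lipschitz with compact support in $\Omega$. Integrate
$|\nabla f|^2\ge\nabla\Psi\cdot\nabla(f^2/\Psi)$ against $\gamma_k$ over
$\{\min|x_{ij}|>\eps\}$, integrate by parts, and let $\eps\to0$. The outer
normal is a positive multiple of $-\partial_g$, so the boundary terms have a
non-negative limit. Therefore
\[
\int|\nabla f|^2d\gamma_k\ge\int\frac{f^2}\Psi\,x\cdot\nabla\Psi\,d\gamma_k
=(1-k\kappa)\int f^2d\gamma_k .
\]
This extends to $f1_{\{x_1>x_2\}}$ for odd $f\in C_c^\infty(\R^k)$. Indeed, we
first replace $f$ by $(|f|-\eps)_+$, and then use logarithmic cut-offs around
the intersections of walls, which have codimension two. The claim follows.

\medskip
{\it Step 3. The size of the gaps.}
Let $\E_k$ denote expectation for $\gamma_k$ conditioned on $y_1<\dots<y_k$.
Put $g_a=y_{a+1}-y_a$ and $\ell_a=\min(a,k-a)$. We claim that
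\begin{equation}\label{e:gap}
\E_kg_a^2\le18(2+k\beta)\,\ell_a^{-2}.
\end{equation}
The ordered system
\[
dY_a=\sqrt2\,dW_a+\Big(\sum_{b\ne a}\frac\beta{Y_a-Y_b}-Y_a\Big)dt
\]
has a unique strong solution, with each drift term locally integrable in time
\cite{CL}, and the ordered ensemble is invariant for it, see \cite{ChL}. In a
system of $l$ particles, the drift of the $e$-th gap is
\[
b_e(g)=\frac{2\beta}{g_e}-g_e-\beta\sum_{j\ne e,e+1}
\frac{g_e}{(y_e-y_j)(y_{e+1}-y_j)} .
\]
It is non-decreasing in the other gaps, and it decreases when particles are
added at either end. Moreover,
$\sum_e(b_e+g_e)=\sum_{j<l}\frac\beta{y_l-y_j}+\sum_{j>1}\frac\beta{y_j-y_1}$
is non-increasing in every gap.

Let $g$ be the vector of gaps among $l$ consecutive particles of a stationary
$k$-particle system. Let $\tilde g$ be the gaps of a stationary $l$-particle
system driven by the same $l$ Brownian motions. Then
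$D=\sum_e(g_e-\tilde g_e)_+$ is absolutely continuous, and almost everywhere
\[
D'\le\sum_{e:\,g_e>\tilde g_e}\big(b_e(g)-b_e(\tilde g)\big)
\le\sum_e\big(b_e(g\vee\tilde g)-b_e(\tilde g)\big)\le-D .
\]
Letting $t\to\infty$ gives $\E g_e\le\E\tilde g_e$.

Take $l=\ell_a+1$. The $l$ consecutive particles can be chosen so that the
$a$-th gap occupies any prescribed position $e$. Average over $e$ with the
weights $e(l-e)$, whose sum is $(l^3-l)/6$. Since
$\sum_ee(l-e)g_e=\sum_{i<j}(y_j-y_i)$, \eqref{e:mom} yields
$\E_kg_a\le3\sqrt{2+l\beta}/(l+1)$. Finally, $g_a$ is non-negative and has a
log-concave law, so $\E_kg_a^2\le2(\E_kg_a)^2$. This proves \eqref{e:gap}.

\medskip
{\it Step 4. The lower bound of order $1/k$.}
Let $F$ be the average of $h^{(k)}$ over permutations of $x_2,\dots,x_k$. It is
non-zero, because $\int x_1F\,d\gamma_k=\frac12\int x_{12}h^{(k)}d\gamma_k>0$.
By \eqref{e:ray}, $\int|\nabla F|^2d\gamma_k=\alpha_k\Var_{\gamma_k}F$. By
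approximation, it suffices to bound the variance of smooth compactly supported
$F$ that are symmetric in $x_2,\dots,x_k$.

For ordered $y$, let $F_a(y)$ be the value of $F$ when $x_1=y_a$ and the other
arguments are the remaining $y_j$. Put $m_a=\E_kF_a$ and
$\mathcal E_a=\E_k|\nabla F_a|^2$, so that
$\int|\nabla F|^2d\gamma_k=\frac1k\sum_a\mathcal E_a$. The function
$G=F_{a+1}-F_a$ vanishes when $g_a=0$. Given the midpoint $\bar y$ of
$y_a,y_{a+1}$ and the other particles, the density $\rho$ of $g=g_a$ is
proportional to
\[
g^\beta e^{-g^2/4}\prod_{j\ne a,a+1}\big((\bar y-y_j)^2-g^2/4\big)_+^\beta .
\]
Thus $-(\rho/g)'\ge(1-\beta)\rho/g^2$. Multiplying by $G^2$ and integrating by
parts gives Hardy's inequality
$\E_k(G/g_a)^2\le4(1-\beta)^{-2}\E_k(\partial_gG)^2$. Since
$(\partial_gG)^2\le|\nabla F_a|^2+|\nabla F_{a+1}|^2$, the Cauchy--Schwarz
inequality and \eqref{e:gap} give
\[
\ell_a^2(m_{a+1}-m_a)^2\le72X(\mathcal E_a+\mathcal E_{a+1}),\qquad
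X:=\frac{2+k\beta}{(1-\beta)^2}.
\]
Apply the discrete Hardy inequality
$\sum_a(\sum_{b\ge a}d_b)^2\le4\sum_aa^2d_a^2$ on both sides of the index
$\lceil k/2\rceil$. We obtain
$\sum_a(m_a-m_{\lceil k/2\rceil})^2\le576X\sum_a\mathcal E_a$. Also
$\Var F_a\le\mathcal E_a$ by the Brascamp--Lieb inequality. Hence
$\Var_{\gamma_k}F\le(1+576X)\int|\nabla F|^2d\gamma_k$, and
$\alpha_k\ge1/(600X)$.

\medskip
{\it Step 5. Two and three particles.}
For $k=2$, the function $\sgn(x_{12})|x_{12}|^{1-\beta}$ is harmonic. So
$\alpha_2=1-\beta$ by Lemma~\ref{l:hom}(b) and Step~2.

By the product structure in Step~1, the minimiser $h^{(3)}$ is constant in the
direction $(1,1,1)$. In polar coordinates on the orthogonal plane, write it as
$r^{3\nu}U(3\vartheta)$, where $\nu=\alpha_3/3\in(0,\frac13)$. Then
\[
(|\sin s|^\beta U')'+\nu(\nu+\beta)|\sin s|^\beta U=0,
\]
with $U(0)=U(3\pi)=0$ and $U>0$ in between. The even solution with value $1$ at
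$0$ is $U_0(s)={}_2F_1(-\nu,\nu+\beta;\frac{1+\beta}2;\sin^2\frac s2)$ for
$|s|\le\pi$. By symmetry of the equation about $j\pi$,
\[
U(j\pi+\pi)+U(j\pi-\pi)=2U(j\pi)U_0(\pi).
\]
The cases $j=1,2$ force $U_0(\pi)=\frac12$. Gauss's summation formula gives
$U_0(\pi)=\cos(\pi\nu+\frac{\pi\beta}2)/\cos\frac{\pi\beta}2$, which determines
$\alpha_3$.
\end{proof}

\section{The gradient estimate holds with the factor
\texorpdfstring{$\Theta_t$}{Theta}}

\subsection{Decay of oscillation}

\begin{lemma}\label{l:model}
Let $L_Pv=g$ in $B(0,1)$, with $|v|,|g|\le1$. Suppose that either $v$ is
$P$-symmetric and $a=1$, or $v$ is odd under $s_{ij}$, with $i,j$ in a block of
size $k$, and $a=\alpha_k$. Then $\osc_{B(0,r)}v\le Cr^a$ for $0<r\le1$.
\end{lemma}

\begin{proof}
We use Campanato's iteration. Let $e(v,r)$ be the standard deviation of $v$ on
$B(0,r)$ for the normalised measure $\mu_P$. Let $\tilde v$ be the harmonic
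function in $B(0,r)$ with the same boundary values as $v$. It has the same
symmetry. The energy estimate and the Poincar\'e inequality bound the $L^2$
mean of $v-\tilde v$ by $Cr^2$. The expansion into homogeneous functions and
Lemma~\ref{l:hom}(b) give $e(\tilde v,r/2)\le2^{-a}e(\tilde v,r)$. Hence
\[
e(v,r/2)\le2^{-a}e(v,r)+Cr^2 .
\]
Since $a<2$, iteration gives $e(v,r)\le Cr^a$. Now apply \eqref{e:M} to $v$
minus its mean.
\end{proof}

Fix $x\in\R^n$. Let $\nu_i(s)=\#\{j:|x_{ij}|\le s\}$, and set
\[
\omega_i(r,R)=\exp\Big(-\int_r^R\alpha_{\nu_i(s)}\frac{ds}s\Big),
\qquad\omega=\max_i\omega_i .
\]
Each $\omega_i$ is multiplicative over adjacent intervals, and
$r/R\le\omega_i(r,R)\le(r/R)^{\alpha_*}$. Since
$1-\alpha_\nu=\sum_{k=2}^\nu(\alpha_{k-1}-\alpha_k)$, we have for $x\in\Rcal$
\begin{equation}\label{e:theta}
\Theta_1(x)=\max_i\exp\int_0^1(1-\alpha_{\nu_i(s)})\frac{ds}s
=\lim_{r\to0}\frac{\omega(r,1)}r .
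\end{equation}

\begin{proposition}\label{p:osc}
Let $u\in H^{1,2}_{\rm loc}$, with $Lu$ locally bounded, and put
$[u]_r=\osc_{B(x,r)}u+r^2\sup_{B(x,r)}|Lu|$. Let $0<r_0\le R_0$.
\begin{itemize}
\item[(a)] If $u$ is odd under $s_{ij}$ and $|x_{ij}|\le r_0$, then
$[u]_{r_0}\le C\omega_i(r_0,R_0)[u]_{R_0}$.
\item[(b)] In general, $[u]_{r_0}\le C\omega(r_0,R_0)[u]_{3R_0}$.
\end{itemize}
\end{proposition}

\begin{proof}
Divide $[r_0,R_0]$ into at most $n^2$ free intervals $[r,R]$.

(a) It suffices to show $[u]_r\le C\omega_i(r,R)[u]_R$ for each of them. This
is trivial unless $[r,R]$ is long. In that case take the associated
$P,z,\varrho$. The indices $i,j$ lie in one block, of size $k$ say, and
$\omega_i(r,R)=(r/R)^{\alpha_k}$. As $u$ has a zero in $B(x,R)$, we have
$|u|\le[u]_R$ there. By \eqref{e:gauge} and \eqref{e:rho}, the odd function
$v=\varrho u$ satisfies $|v|+R^2|L_Pv|\le C[u]_R$ on $B(z,R/4)$.
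Lemma~\ref{l:model} gives $|u|\le C(r/R)^{\alpha_k}[u]_R$ on $B(z,2nr)$. The
term $r^2\sup|Lu|$ is at most $(r/R)^2[u]_R$.

(b) We show that each of the free intervals satisfies
\begin{equation}\label{e:step}
[u]_r\le C\frac rR[u]_R+C\omega(r,R_0)[u]_{3R_0}.
\end{equation}
As $\frac rR\omega(R,R_0)\le\omega(r,R_0)$, the claim then follows by induction
from the top interval downwards.

Again we may assume that $[r,R]$ is long, and also that $u(z)=0$. Let $\bar u$
be the average of $u$ over the permutations that preserve each block of $P$.
Lemma~\ref{l:model}, applied to $\varrho\bar u$, and \eqref{e:rho} give
\[
\osc_{B(z,2nr)}\bar u\le C\frac rR[u]_R .
\]
Each of these permutations is a product of at most $n$ transpositions $s_{ij}$
with $i\sim j$, and these preserve $B(z,2nr)$. Hence
\[
\sup_{B(z,2nr)}|u-\bar u|\le n\max_{i\sim j}\sup_{B(x,3nr)}|u-u\circ s_{ij}| .
\]
For $i\sim j$ we have $s_{ij}B(x,R_0)\subset B(x,3R_0)$, so
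$[u-u\circ s_{ij}]_{R_0}\le2[u]_{3R_0}$. By (a) on $[3nr,R_0]$, the right-hand
side above is at most $C\omega(r,R_0)[u]_{3R_0}$. This proves \eqref{e:step}.
\end{proof}

\subsection{The proof of Theorem \ref{t:main}(i)}

\begin{proof}
For a small $\eps>0$, put
\[
\Gcal f(x)=\frac1{\mu(B(x,1))}\int e^{-\frac{|x-y|^2}{4+\eps}}|f(y)|\,d\mu(y).
\]
Apply Proposition~\ref{p:osc}(b) to $u=p_1(\cdot,y)$. Since
$Lu=\partial_tp_t(\cdot,y)|_{t=1}$, the quantity $[u]_3$ is controlled by
\eqref{e:U} with $\eps/2$. Integrating in $y$, we get
\begin{equation}\label{e:osc}
\osc_{B(x,r)}T_1f\le C\omega(r,1)\,\Gcal f(x),\qquad0<r\le1 ,
\end{equation}
whenever $f$ is a sum of an $L^2(\mu)$ function and a function of polynomial
growth. The function $T_1f$ is smooth on $\Rcal$, so \eqref{e:theta} gives
\begin{equation}\label{e:grad}
|\nabla T_1f|\le C\Theta_1\,\Gcal f\qquad\text{on }\Rcal .
\end{equation}

Suppose now that $b,q\ge1$ with $bq>1$, and that $U\ge0$ satisfies
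\begin{equation}\label{e:pair}
\fint_B|f-f_B|\,d\mu\le Cr\Big(\fint_BU^qd\mu\Big)^{1/q}
\end{equation}
for all $r$ and all balls $B$ of radius $r$. Put $B_l=B(x,l)$. Doubling,
\eqref{e:pair} and Lemma~\ref{l:low} yield
\begin{align*}
\Gcal(f-f_{B_1})(x)
&\le C\sum_{l\ge1}l^Ce^{-\frac{(l-1)^2}{4+\eps}}
\Big(\frac1{\mu(B_1)}\int_{B_l}U^qd\mu\Big)^{1/q}\\
&\le C\big(T_bU^q(x)\big)^{1/q}\sum_{l\ge1}l^C
\exp\Big(-\frac{(l-1)^2}{4+\eps}+\frac{l^2}{(4-\eps)bq}\Big).
\end{align*}
The series converges if $\eps$ is small. As $T_11=1$, \eqref{e:grad} gives
\begin{equation}\label{e:BE}
|\nabla T_1f|\le C\Theta_1\,(T_bU^q)^{1/q}\qquad\text{on }\Rcal .
\end{equation}
For $q>1+\beta$ and $f\in H^{1,2}$, take $b=1$ and $U=|\nabla f|$. Then
\eqref{e:pair} follows from Proposition~\ref{p:PI}, by density if $q\le2$ and
then by H\"older's inequality if $q>2$.
\end{proof}

\section{The factor \texorpdfstring{$\Theta_t$}{Theta} cannot be improved}

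Let $h_{ij}$ be the function $h^{(n)}$, with its variables permuted so that it
is odd under $s_{ij}$ and positive on $\{x_i>x_j\}$.

\begin{proposition}\label{p:h}
Let $h=h_{ij}$, $x\in\R^n$ and $M(r)=\sup_{B(x,r)}|h|$.
\begin{itemize}
\item[(a)] If $0<r\le R$ and $|x_{ij}|\le r$, then
$M(r)\asymp\omega_i(r,R)M(R)$.
\item[(b)] If $x\in\Rcal$, then $|\nabla h|(x)\ge cM(|x_{ij}|)/|x_{ij}|$.
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1. A Carleson estimate.}
We claim that, for every $r>0$,
\begin{equation}\label{e:car}
M(2r)\le C|h(y)|\qquad\text{if }y\in B(x,r)\text{ and }|y_{ij}|\ge r/16 .
\end{equation}
Let $y'\in B(x,4r)$ with $y'_{ij}\ne0$. Either $y'$ or $s_{ij}y'$ is joined to
$y$, within the half-space containing $y$, by a Harnack chain of length at most
$C+C\log_+(r/|y'_{ij}|)$. Thus $|h(y')|\le C|h(y)|(1+r/|y'_{ij}|)^C$. By
\eqref{e:vol}, the $L^\eps$ mean of $|h|$ on $B(x,4r)$ is at most $C|h(y)|$ for
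a small fixed $\eps$. The $L^\eps$ version of \eqref{e:M} gives \eqref{e:car}.
In particular, $M(2r)\le CM(r)$.

\medskip
{\it Step 2. Proof of {\rm(a)}.}
The upper bound is Proposition~\ref{p:osc}(a). By Step~1, it suffices to prove
the lower bound when $[r,R]$ is long and free. Take the associated
$P,z,\varrho$, and let $k$ be the size of the block containing $i$ and $j$.
Regard $h^{(k)}$ as a function of the variables in this block, with $i,j$ in
the first two places. It is $L_P$-harmonic, so its restriction $\phi$ to the
unit sphere is an eigenfunction with $a=\alpha_k$.

Let $v=(\varrho h)(z+\cdot)$. Then $v$ and $\phi$ have the same sign, and
$L_Pv=Qv$ with $Q\le0$. By \eqref{e:ode}, the function
$s^{N-1+2a}(s^{-a}\hat v)'$ is non-increasing on $(0,R/4)$. If it were positive
somewhere, then $s^{-a}\hat v$ would tend to $-\infty$ as $s\to0$, whereas
$\hat v\ge0$. So $s^{-a}\hat v$ is non-increasing. We also have
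$\hat v(r)\le CM(3nr)\le CM(r)$, and $\hat v(R/8)\ge cM(R)$ by \eqref{e:car}
applied where $\theta_i-\theta_j\ge\frac12$. Hence
$M(r)\ge c(r/R)^{\alpha_k}M(R)$.

\medskip
{\it Step 3. Blow-up.}
By \eqref{e:car}, $M(|x_{ij}|)\le C|h(x)|$. If (b) fails, then by scaling and
oddness there are $x^l\in\Rcal$ with
\[
x^l_{ij}=1,\qquad|\nabla h|(x^l)/h(x^l)\to0 .
\]
Pass to a subsequence along which every difference $x^l_{ab}$ converges in
$[-\infty,\infty]$. Define $P$ by declaring $a\sim b$ when the limit is finite,
and let $k$ be the size of the block containing $i,j$. Let $z^l$ be the
projection of $x^l$ onto $Z_P$. Then $x^l-z^l$ converges to some $\xi$.

Normalise $\varrho_l$ by $\varrho_l(z^l)=1$, and put
$v_l=(\varrho_lh)(z^l+\cdot)/h(x^l)$. Locally uniformly,
$\varrho_l(z^l+\cdot)\to1$ and $Q(z^l+\cdot)\to0$. Choose $R_1>1$ larger than
all finite limits of $|x^l_{ab}|$. For fixed $R>R_1$ and large $l$, the
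function $\nu_i$ for the point $x^l$ equals $k$ on $[R_1,R]$. So (a) gives
\[
\limsup_l\sup_{B(0,R)}|v_l|\le C'R^{\alpha_k}\qquad(R\ge1),
\]
with $C'$ independent of $R$. By \eqref{e:M}, a subsequence converges locally
uniformly, and weakly in $H^{1,2}_{\rm loc}(\mu_P)$, to an odd $L_P$-harmonic
function $v$ with $v(\xi)=1$. In the expansion of $v$, degrees below $\alpha_k$
are excluded by Lemma~\ref{l:hom}(b), and degrees above $\alpha_k$ by the
growth bound. Thus $v$ is homogeneous of degree $\alpha_k$. Uniformly for small
$|s|$, we get
\begin{equation}\label{e:psi}
\psi_l(s):=h(x^l+s\xi)/h(x^l)\to(1+s)^{\alpha_k}.
\end{equation}

\medskip
{\it Step 4. Convergence of the derivative.}
Let $P'$ be the partition in which $a,b$ are equivalent when $x^l_{ab}\to0$.
Then $\xi\in Z_{P'}$, so $L_{P'}$ commutes with translations along $\xi$. Let
$\varrho'_l$ and $Q'$ be as in \eqref{e:gauge} for $P'$, with
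$\varrho'_l(x^l)=1$. There is $\delta>0$ such that $(\varrho'_l)^{\pm1}$ and
$Q'$ are bounded in $C^2(B(x^l,\delta))$, uniformly in $l$. On these balls
$u_l=\varrho'_lh/h(x^l)$ is uniformly bounded and solves $L_{P'}u_l=Q'u_l$.
Its difference quotient $Du_l=(u_l(\cdot+\tau\xi)-u_l)/\tau$ solves
\[
L_{P'}Du_l=Q'(\cdot+\tau\xi)\,Du_l+(DQ')\,u_l .
\]
On a smaller ball, the $L^2$ mean of $Du_l$ is bounded, by the gradient term in
\eqref{e:M} for $u_l$ and the translation invariance of $\mu_{P'}$. Hence
\eqref{e:M} bounds $Du_l$, and the $L^2$ mean of its gradient, uniformly in $l$
and small $\tau$. Repeating this argument bounds the second difference
quotients.

So $\psi_l''$ is uniformly bounded near $0$. Together with \eqref{e:psi}, this
gives $\psi_l'(0)\to\alpha_k>0$. But
$\psi_l'(0)=\xi\cdot\nabla h(x^l)/h(x^l)\to0$, a contradiction.
\end{proof}

\begin{lemma}\label{l:app}
Let $x\in\R^n$, and let $H$ be $L$-harmonic on $\R^n$ with
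$|H(y)|\le C(1+|y-x|)$. For every $\delta>0$ there is $f\in C_c^\infty(\R^n)$
with $|\nabla f|\le C_\delta$, where $C_\delta$ is independent of $x$ and $H$,
such that
\[
|\nabla(T_1f-H)|\le\delta\Theta_1\ \text{ on }B(x,1)\cap\Rcal,\qquad
\osc_{B(x,r)}(T_1f-H)\le\delta\omega(r,1)\ \text{ for }r\le1 .
\]
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty$ and standard cut-offs $\chi\uparrow1$,
\[
\int(T_1\phi-\phi)\chi H\,d\mu=\int_0^1\!\!\int\nabla\chi\cdot
(T_s\phi\,\nabla H-H\,\nabla T_s\phi)\,d\mu\,ds\to0
\]
by \eqref{e:M} and \eqref{e:U}. So $T_1H=H$. By \eqref{e:M}, $H$ has a H\"older
bound on each $B(x,R)$ that is independent of $x$ and $H$. Cut $H$ off at a
large radius and mollify at a small scale, both depending only on
$\delta,n,\beta$. This gives $f$ with $|\nabla f|\le C_\delta$ and
$\Gcal(f-H)\le c\delta$ on $B(x,1)$. Now apply \eqref{e:osc} and \eqref{e:grad}
to $f-H$.
\end{proof}

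\begin{proof}[End of the proof of Theorem~\ref{t:main}]
For (ii), it suffices by Lemma~\ref{l:app} to find $H$ as in that lemma with
$|\nabla H|(x)\ge c\Theta_1(x)$. If $\Theta_1(x)=1$, take
$H(y)=\sum_a(y_a-x_a)$. Otherwise, let $i$ attain the maximum in
\eqref{e:theta}, and let $x_j$ be a nearest neighbour of $x_i$. Then
$d=|x_{ij}|<1$ and $\Theta_1(x)=\omega_i(d,1)/d$. Take $H=h_{ij}/M(1)$. By
Proposition~\ref{p:h}, we have $M(R)\le CRM(1)$ for $R\ge1$, and
$|\nabla H|(x)\ge c\,\omega_i(d,1)/d$.

Now let $1\le q\le1+\beta$. Choose odd smooth functions
$\phi_\eps:\R\to[-1,1]$ that vanish on $[0,\eps^2]$, equal $1$ on
$[\eps,\infty)$, and satisfy $|\phi_\eps'(s)|\le C/|s\log\eps|$. Put
$f_\eps(y)=\chi(\eps y)\phi_\eps(y_{12})$, where $\chi\in C_c^\infty$ equals
$1$ near $0$. By \eqref{e:U}, $T_1|\nabla f_\eps|^q\to0$ pointwise. By
\eqref{e:grad}, $\nabla T_1f_\eps\to\nabla T_1\sgn(y_{12})$ on $\Rcal$. The
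function $T_1\sgn(y_{12})$ is continuous and odd, and it is close to $1$ where
$y_{12}$ is large. So its gradient is non-zero on a non-empty open subset of
$\Rcal$, and no finite factor works there.
\end{proof}

\section{The integrated estimate holds exactly when
\texorpdfstring{$p<1+1/\beta$ and $p\ne1+\beta$}{p is subcritical}}

\begin{proof}[Proof of Theorem~\ref{t:Lp}]
{\it Step 1. Integrability of $\Theta_1$.}
Let $p<1+1/\beta$. By Theorem~\ref{t:exp}, $1-\alpha_k\le(k-1)\beta$ for all
$k\ge1$. So \eqref{e:theta} gives
$\Theta_1(y)\le\max_i\prod_{j\ne i}(1\wedge|y_{ij}|)^{-\beta}$. On a unit ball
$B$, \eqref{e:vol} gives
$w(y)\le C\mu(B)\prod_{j\ne i}(1\wedge|y_{ij}|)^\beta$ for each $i$. Since
$\beta(p-1)<1$,
\[
\fint_B\Theta_1^p\,d\mu\le C\sum_i\int_B\prod_{j\ne i}
(1\wedge|y_{ij}|)^{-\beta(p-1)}dy\le C .
\]
By \eqref{e:U}, $T_b(\Theta_1^p)\le C$ for $b=1,2$. By symmetry of $T_b$,
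\begin{equation}\label{e:int}
\int\Theta_1^p\,T_bU^p\,d\mu\le C\int U^pd\mu\qquad(U\ge0,\ b=1,2).
\end{equation}
For $1+\beta<p<1+1/\beta$, this and Theorem~\ref{t:main}(i) with $q=p$ prove
the estimate in (i). By scaling, the constant does not depend on $t$.

\medskip
{\it Step 2. The range $1\le p<1+\beta$.}
Let $f\in C_c^\infty(\R^n)$, let $d$ be the distance to $\Scal$, and put
$U=|\nabla f|+|f|/d$. Then \eqref{e:pair} holds with $q=1$. Indeed, if $2B$
misses $\Scal$, then $w$ is comparable to a constant on $B$; otherwise
$d\le3r$ on $B$. By \eqref{e:BE} with $b=2$, Jensen's inequality and
\eqref{e:int}, we have $\|\nabla T_1f\|_p\le C\|U\|_p$.

In a chamber, use the lowest particle and the gaps as coordinates. For each gap
$g$, the function $w/g^\beta$ is non-decreasing in $g$. Hence
$\partial_g(g^{1-p}w)\ge(1+\beta-p)g^{-p}w$. Multiplying by $|f|^p$,
integrating by parts and using H\"older's inequality gives
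$\|f/g\|_p\le C\|\nabla f\|_p$ on the chamber. Thus
$\|U\|_p\le C\|\nabla f\|_p$.

\medskip
{\it Step 3. Failure for $p\ge1+1/\beta$.}
Fix $z$ with $z_1=z_2$ and all other distances between coordinates larger than
$10$. On $B(z,\frac12)\cap\Rcal$ we have $\Theta_1(x)=|x_{12}|^{-\beta}$. By
Proposition~\ref{p:h}, the function $H=h_{12}/\sup_{B(z,1)}|h_{12}|$ satisfies
$|\nabla H|\ge c\Theta_1$ there. Lemma~\ref{l:app} provides one function
$f\in C_c^\infty$ with $|\nabla T_1f|\ge c|x_{12}|^{-\beta}$ on this set. Hence
$|\nabla T_1f|\notin L^p(\mu)$.

\medskip
{\it Step 4. Failure for $p=1+\beta$.}
By scaling, the estimate for one $t$ implies it for all $t$ with the same
constant. Let $\chi\in C_c^\infty$ take values in $[0,1]$, be invariant under
$s_{12}$, and equal $1$ on $B(z,1)$. Choose odd smooth
$\phi_\eps:\R\to[-1,1]$, supported in $\{\eps^5\le|s|\le\eps\}$, equal to $1$
on $[\eps^4,\eps^2]$, and with $|\phi_\eps'(s)|\le C/|s\log\eps|$. Then
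$f_\eps=\chi\,\phi_\eps(x_{12})$ satisfies
\[
\|\nabla f_\eps\|_p^p\le C|\log\eps|^{-\beta}+C\eps\to0 .
\]
Put $t=\eps^6$ and $u=T_tf_\eps$. Since $u$ is odd, \eqref{e:osc} after scaling
gives $\delta>0$ such that $|u|\le\frac14$ where $x_{12}=\delta\sqrt t$. By
\eqref{e:U}, there is $A>\delta$ such that, for small $\eps$, we have
$u\ge\frac34$ at the points of $B(z,\frac12)$ with $x_{12}=A\sqrt t$.
Integrating along segments normal to the wall gives
$\|\nabla u\|_p^p\ge c\,t^{(1+\beta-p)/2}=c$. This completes the proof of (i).

\medskip
{\it Step 5. The Riesz transform.}
We use \cite[Thm.~1.9 and Cor.~1.10]{CJKS}. Under doubling and the
$L^2$-Poincar\'e inequality, the Riesz transform is bounded for $1<p\le2$, and
for $2<p<\infty$ it is bounded if and only if
$\sup_t\sqrt t\,\|\nabla T_t\|_{p\to p}<\infty$. By Lemma~\ref{l:low},
$\Gcal f\le CT_2|f|$. So \eqref{e:grad}, \eqref{e:int} and scaling give this
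condition for $p<1+1/\beta$. By Step~3, it fails for $p\ge1+1/\beta$. This
proves (ii).

\medskip
{\it Step 6. The H\"older exponent.}
The first claim of (iii) follows from \eqref{e:osc} and
$\omega(r,1)\le r^{\alpha_*}$. Choose $k\in\{2,\dots,n\}$ with
$\alpha_k=\alpha_*$. Choose $x$ with $x_1=\dots=x_k$ and all other distances
between coordinates larger than $1$. Then
$\omega(r,1)=\omega_1(r,1)=r^{\alpha_*}$. Proposition~\ref{p:h}(a) and
Lemma~\ref{l:app}, applied to $H=h_{12}/M(1)$, give $f\in C_c^\infty$ with
$\osc_{B(x,r)}T_1f\ge cr^{\alpha_*}$ for all $r\le1$.
\end{proof}

\begin{remark}
The bounds in Theorem~\ref{t:exp} are explicit in $k$ and $\beta$, but the
constants in Theorems~\ref{t:main} and~\ref{t:Lp} depend on $n$ and $\beta$ in
a way that we have not quantified. We do not have a closed formula for
$\alpha_k$ when $k\ge4$.
\end{remark}

\end{document}
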